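\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\xstar}{x^{\ast}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\vspace{-1.5cm}\bf Instance-Optimal Online Inverse Optimization}
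\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax regret of online inverse linear optimization, up to an absolute constant,
for every compact convex set of actions in a Hilbert space and every horizon $T$. It is
$(\sum_{k<T}\sigma_k^{2})^{1/2}$, where the $\sigma_k$ are the Kolmogorov widths of the set of
differences of actions. A single deterministic proper learner attains it without knowing the set or
the horizon, in amortized time $O(d^{2}\log T)$ per round in $\R^d$. For the underlying
cutting-plane game, we replace the factor $d$ of Cai et al., and the factor $\sqrt d$ obtained
since, by the same functional of the responses actually received. For unit responses it never
exceeds $\sqrt d$, and it is optimal for every compact symmetric set of responses. The update we use
is the revocable metric of Gupta et al. The new ingredient is an inequality that bounds its cost by
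widths instead of a trace. We also treat unknown corruption and convex minimization.
\end{abstract}

\section{Introduction}\label{sec:intro}

A junior buyer at a wholesaler learns the trade by shadowing a senior one. Every morning brings a
batch of offers. The junior says which she would take, and then sees which one the senior takes, with
no reasons given. An offer has thousands of attributes. A few of them, such as price and delivery
date, differ widely between offers, while a long tail of others hardly differ at all. The cost of the
apprenticeship ought to depend on how the offers really vary, and not on how many attributes were
written down. This paper determines that dependence.

Offers are vectors in a real Hilbert space $\Hil$ with unit ball $\Ball$; the reader may keep
$\Hil=\R^d$ in mind. The senior buyer's preferences are a linear function on this space.

\smallskip
\noindent\textit{Online inverse linear optimization.} A vector $\wstar\in\Ball$ is unknown to the
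learner. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt
\item an adaptive adversary presents a nonempty compact menu $X_t\subseteq\Hil$;
\item the learner proposes some $\hat x_t\in X_t$;
\item the expert's choice $x_t\in\argmax_{x\in X_t}\ip{\wstar}{x}$ is announced.
\end{enumerate}
The regret is the total utility that the proposals would have lost,
\[
  R_T:=\sum_{t=1}^{T}\ip{\wstar}{x_t-\hat x_t}.
\]
The learner is \emph{proper} if it fixes a vector $\hat w_t\ne0$ before seeing $X_t$ and proposes a
maximizer of $\ip{\hat w_t}{\cdot}$.

Suppose all menus are drawn from a set $\X$ of actions. When $\X$ is the unit ball of $\R^d$ and
$T\ge d$, the optimal regret is now known to be $\Theta(\sqrt d)$. That is a statement about one set,
in which all $d$ directions vary equally. We ask for the optimal regret for each $\X$, and for one
learner that attains it without being told which $\X$ it faces.

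The answer involves a classical measure of how far a set is from being low-dimensional. For a
nonempty bounded $V\subseteq\Hil$ and $k\ge0$, define the \emph{Kolmogorov width} $\sigma_k(V)$ and
the \emph{total width} $W(V)$ by
\begin{equation}\label{eq:widths}
  \sigma_k(V):=\inf_{\dim E\le k}\ \sup_{v\in V}\ \dist(v,E),\qquad
  W_T(V):=\Bigl(\sum_{k=0}^{T-1}\sigma_k(V)^{2}\Bigr)^{1/2},\qquad W(V):=W_\infty(V),
\end{equation}
where $E$ ranges over linear subspaces. Widths are monotone under inclusion, and they do not change
when $V$ is replaced by its closed symmetric convex hull. If $v_1,\dots,v_T\in V$, then
$W(\{v_1,\dots,v_T\})\le W_T(V)$. Three elementary bounds relate $W$ to familiar quantities:
\begin{equation}\label{eq:basic}
\begin{aligned}
  W(V)^{2}&\le\dim\spn V &&\text{if }V\subseteq\Ball,\\
  W(V)^{2}&\le\textstyle\sum_{t\le T}\|v_t\|^{2} &&\text{if }V=\{v_1,\dots,v_T\},\\
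  W(V)^{2}&\le\tr M &&\text{if $V$ lies in the ellipsoid }M^{1/2}\Ball.
\end{aligned}
\end{equation}
For the first, the widths are at most $1$ and vanish from $k=\dim\spn V$ on. For the other two, let
$E$ be spanned by the $k$ longest vectors or the $k$ longest axes. All three can be loose at once, by
an unbounded factor (Section~\ref{sec:examples}).

\begin{table}[t]
\centering\scriptsize
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Regret & Tight for & Proper & Overhead per round \\
\midrule
B\"armann et al.\ \cite{Barmann17} & $O(\sqrt T)$ & the ball, $T\le d$ & yes & $O(d)$ \\
Sakaue \cite{SakaueSOP}, after \cite{GGKMPS,SakaueONS} & $O(d\ln T)$ & --- & yes & $O(d^{2})$ \\
Cai et al.\ \cite{Cai26} & $O(d)$ & --- & yes & $O(d^{2})$ \\
Sakaue \cite{SakaueMMW} & $O(\sqrt d)$ expected & the ball, $T\ge d$ & no & no polynomial bound \\
Gupta et al.\ \cite{Gupta26} & $O(\sqrt d)$ & the ball, $T\ge d$ & yes & $O(d^{2}\ln T)$ amortized \\
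Sakaue \cite{SakaueSL} & $O(\sqrt{\tr M})$, $M$ known & ellipsoids, $T\ge d$ & yes & $\mathrm{poly}(d,T)$ \\
Zhou \cite{Zhou26} & $O(\sqrt{\min\{d,T\}})$ & the ball & yes & $O(d^{2})$ \\
\midrule
\textbf{This paper} & $12\,W_T(\X-\X)$, $\X$ unknown & \textbf{every convex $\X$} & yes & $O(d^{2}\ln T)$ amortized \\
\addlinespace
Lower bound (Theorem~\ref{thm:lowerio}) & $\frac14W_T(\X-\X)$, $\X$ convex & --- & --- & --- \\
\bottomrule
\end{tabular}
\caption{Regret for $\|\wstar\|\le1$ and menus inside a compact set $\X\subseteq\Ball\subseteq\R^d$.
The overhead excludes linear optimization over the menu. The row for \cite{SakaueSL} is obtained from
that paper by a change of variables, given an ellipsoid $M^{1/2}\Ball\supseteq\X-\X$.}
\label{tab:oilo}
\end{table}

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann17} posed the problem and proved
regret $O(\sqrt T)$; the preference perceptron of Shivaswamy and Joachims \cite{SJ12} gives the same
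rate. Bounds logarithmic in $T$ came next: $O(d^{4}\ln T)$ by Besbes, Fonseca and Lobel
\cite{Besbes25}, and $O(d\ln T)$ by Gollapudi et al.\ \cite{GGKMPS}, with faster algorithms in
\cite{SakaueONS,SakaueSOP}. Cai et al.\ \cite{Cai26} reached $O(d)$ for all horizons by a proper
variable-metric method, and $O(k)$ when the feedback has rank $k$. (They credit an earlier $O(d)$
bound, improper and inefficient, to Dewasurendra.) The gap to the $\Omega(\sqrt d)$ lower bound of
\cite{SakaueONS} was closed by Sakaue \cite{SakaueMMW} with a randomized learner. Gupta, Guruganesh,
Lin, Mirrokni, Paes Leme and Woodruff \cite{Gupta26} then obtained $O(\sqrt d)$ deterministically in
polynomial time, by allowing updates of the metric to be \emph{revoked}. Zhou \cite{Zhou26} improved
their constant and brought the work down to $O(d^{2})$ in every round.

The result closest to ours in aim is Sakaue's \cite{SakaueSL}. He extends revocation to online convex
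optimization and to experts of unknown suboptimality, and his bound reflects the geometry of a known
domain for $\wstar$. The actions enter it through a bound on their Euclidean diameter. If an ellipsoid
$M^{1/2}\Ball$ containing $\X-\X$ is given in advance, a change of variables turns his bound into
$O(\sqrt{\tr M})$. By \eqref{eq:basic} our bound is at least as good up to a constant, and it needs no
such ellipsoid. We also show that even the best ellipsoid can give the wrong order.
Table~\ref{tab:oilo} summarizes the comparison.

\paragraph{Reduction to a cutting-plane problem.} The main theorems of \cite{Cai26,Gupta26} concern
the following game from \cite{GGKMPS}.

\smallskip
\noindent\textit{Cutting planes with a strong separation oracle.} The learner knows a radius $R$
with $\|\wstar\|\le R$. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt \parskip0pt
\item the learner names a point $p_t\in\Hil$;
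\item the oracle, knowing $p_t$, responds with any vector $v_t$ for which
      $r_t:=\ip{\wstar-p_t}{v_t}\ge0$.
\end{enumerate}
The losses $r_t$ are not revealed, and the regret is $\Reg_T:=\sum_{t\le T}r_t$.
\smallskip

If $\hat x_t$ maximizes $\ip{p_t}{\cdot}$ over $X_t$, then $v_t=x_t-\hat x_t$ satisfies
$\ip{p_t}{v_t}\le0\le\ip{\wstar}{v_t}$. So it is a legal response, and $R_T\le\Reg_T$. In \cite{Cai26}
the responses are unit vectors. We allow any length, which includes that case, and we do not normalize
$x_t-\hat x_t$. Normalizing would erase the structure we want to use: the normalized differences of
any convex body, however thin, fill the whole sphere.

\subsection{Our Results}\label{sec:results}

We replace the dimension by the total width of the responses, and show that no algorithm can do better
by more than a constant factor.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm, whose only input is $R$, such that
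\[
  \Reg_T\;\le\;48\,R\;W(\{v_1,\dots,v_T\})
\]
for all $T$, all $\wstar\in R\Ball$ and all strong separation oracles. Conversely, let $V=-V$ be
nonempty and compact. For every randomized algorithm, even one that knows $V$ and $T$, some
$\wstar\in R\Ball$ and some oracle with responses in $V$ force $\E\Reg_T\ge R\,W_T(V)$.
\end{theorem}

For unit responses in $\R^d$, Theorem~1.1 of \cite{Cai26} gives $6\sqrt3\,dR$, and
\cite{Gupta26,Zhou26} give $O(\sqrt d\,R)$. By \eqref{eq:basic} our bound is at most
$48R\sqrt{\min\{d,T\}}$, and it can stay bounded as $d\to\infty$ even when the responses have full
rank. It is also optimal run by run, in the order-oblivious sense of \cite{ABC17}. Take
$V=\{\pm v_1,\dots,\pm v_T\}$ and hand this list to a competitor in advance. An oracle that uses only
these vectors can still make the competitor pay $1/48$ of our bound.

For inverse optimization the constant is smaller and nothing has to be tuned.

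\begin{theorem}\label{thm:io}
There is a deterministic proper learner with
\[
  R_T\;\le\;12\,W(\{x_1-\hat x_1,\dots,x_T-\hat x_T\})
\]
for all $T$, all $\wstar\in\Ball$ and all menus. In particular $R_T\le12\,W_T(\X-\X)$ if the menus lie
in $\X$. Conversely, if $\X$ is nonempty, compact and convex, then every randomized learner, proper or
not, has $\E R_T\ge\frac14W_T(\X-\X)$ for some $\wstar\in\Ball$ and some menus in $\X$.
\end{theorem}

Thus a compact convex set of actions admits regret bounded uniformly in $T$ if and only if its widths
are square-summable. For a concrete case, let attribute $j$ range over an interval of length $a_j$,
with $a_1\ge a_2\ge\cdots$. The optimal regret over an unbounded horizon is then
$\Theta\bigl((\sum_jj\,a_j^{2})^{1/2}\bigr)$. With $a_j=1/j$ for $j\le d$ this is
$\Theta(\sqrt{\ln d})$. On the same instance the dimension gives $\sqrt d$, and the best enclosing
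ellipsoid gives at least $\ln d$.

In $\R^d$ both algorithms use $O(d^{2}\ln(2T))$ amortized arithmetic operations per round. On the ball
itself we gain nothing over \cite{Zhou26}, whose constant and running time are better. For nonconvex
$\X$ our upper bound still holds, and we prove it tight up to a factor
$O(\sqrt{1+\ln\min\{d,T\}})$.

\paragraph{The algorithm.} The update is the revocable metric of Gupta et al.\ \cite{Gupta26}. We use
a variant of their rule for skipping small steps, a free parameter as in \cite{SakaueSL}, and
revocation thresholds that correspond to those of Zhou's one-part rule \cite{Zhou26}. We claim no
novelty for the update. It is convenient to write it as a perceptron that may revise its past. It keeps
a vector $q=\sum_i\lambda_iv_i$ with all weights $\lambda_i$ near $1$. When a new response arrives, the
weights of certain \emph{active} earlier responses shift so as to cancel part of it. A weight that
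drifts too far is frozen, and its response ceases to be active. For inverse optimization we play
$\hat w_t=q$. For the cutting-plane game $q$ must be scaled, and we find the scale by restarts.

\paragraph{Analysis idea.} Let $\rho_i$ be the amount by which round $i$ increases $\ip{q}{v_i}$. As
in \cite{Gupta26}, frozen rounds pay for themselves, and the regret is of order
$R\,(\sum_i\rho_i)^{1/2}$ with the sum taken over the rounds still active. In \cite{Gupta26,Zhou26}
this sum is charged to the trace of the inverse metric, which starts at $d$. A weighted trace would
see an enclosing ellipsoid, and nothing finer.

We sort the $\rho_i$ and bound each one separately. The $n$ largest force a determinant to be
exponentially large in $n$, whereas the widths limit the tails of the corresponding spectrum. Comparing
the two bounds the $n$-th largest $\rho_i$ by a weighted average of the $\sigma_k^{2}$ with
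$k\lesssim n$. The weights are chosen so that these averages can be summed over $n$, which gives
\[
  \sum_{i\text{ active}}\rho_i\;\lesssim\;\sum_{k\ge0}\sigma_k^{2}
\]
with no logarithmic loss. The subspaces in \eqref{eq:widths} occur only in the proof, so the learner
does not have to find them.

\paragraph{Widths elsewhere.} Kolmogorov widths are a basic tool of approximation theory
\cite{Pinkus85}. The analysis of greedy reduced bases \cite{BCDDPW11,DPW13} compares Gram--Schmidt
residuals with widths, in \cite{DPW13} by means of a determinant. Lemma~\ref{lem:sorted} is a relative
of those comparisons for regularized residuals in arbitrary order, and its summed form resembles
Carl's inequality \cite{Carl81}. Counting nearly independent vectors by a determinant is the standard
argument for the eluder dimension \cite{RVR13,HKLL21}. Determinants have also been bounded through
low-dimensional approximation in work on information gain and Gaussian-process bandits
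\cite{JAT26,GPUCB26}.

\section{Regret of the Revocable Metric Algorithm}\label{sec:alg}

Fix $\eta\in(0,\frac12]$ and put
\[
  \kappa:=\eta^{-2}-1\ge3,\qquad J:=\Bigl[\frac1{1+\eta},\frac1{1-\eta}\Bigr].
\]
Theorems~\ref{thm:main} and~\ref{thm:io} use $\eta=\frac12$, for which $\kappa=3$ and $J=[\frac23,2]$.
The procedure below accepts arbitrary inputs $v_1,v_2,\ldots\in\Hil$. It stores a weight $\lambda_i$
for each input, a set $A$ of active indices, and a number $\rho_i>0$ for each $i\in A$. At every moment
these determine
\[
  q=\sum_i\lambda_iv_i,\qquad H=I+\sum_{i\in A}\frac{v_iv_i^{\top}}{\kappa\rho_i},
\]
where $vv^{\top}$ is the operator $x\mapsto\ip{v}{x}v$. Determinants are taken on the span of the
inputs.

\begin{quote}
\textbf{Algorithm RM$(\eta)$.} Start with $A=\emptyset$ and $q_1=0$. On input $v_t$, raise a new
weight $\lambda_t$ from $0$ to $1$ at unit speed. Meanwhile move the active weights with velocities
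\begin{equation}\label{eq:move}
  \dot\lambda_i=-\frac{\ip{v_i}{H^{-1}v_t}}{\kappa\rho_i}\qquad(i\in A),
\end{equation}
and hold all other weights fixed. The instant an active weight reaches an endpoint of $J$, delete its
index from $A$ for good. When $\lambda_t=1$, let $q_{t+1}$ be the current $q$ and put
$\rho_t=\ip{q_{t+1}-q_t}{v_t}$. Add $t$ to $A$ if $\rho_t>\|v_t\|^{2}/(100t^{2})$.
\end{quote}

The velocities are constant between deletions, so a round consists of at most $|A|+1$ linear pieces.
At the end of each round all weights lie in $J$. Write $A_T$ for the active set after $T$ rounds, and
define the observable quantity
\begin{equation}\label{eq:beta}
  \beta_T:=\Bigl(1+\frac1\kappa\Bigr)\sum_{i\in A_T}\rho_i+\sum_{i\le T}\frac{\|v_i\|^{2}}{100\,i^{2}} .
\end{equation}
Section~\ref{sec:cert} shows that $\beta_T$ controls the growth of $q$. Section~\ref{sec:width}, the
heart of the paper, bounds $\beta_T$ by the widths. Section~\ref{sec:bound} derives the regret bounds.

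\subsection{Growth of the iterate}\label{sec:cert}

The ordinary perceptron satisfies $\|q_{T+1}\|^{2}=\sum_i\|v_i\|^{2}+2\sum_i\ip{q_i}{v_i}$. Revising
the weights replaces the first sum by $\beta_T$. The next lemma restates the accounting of
\cite{Gupta26} in these terms; we prove it because our formulation differs.

\begin{lemma}[Growth of the iterate]\label{lem:cert}
After any $T$ inputs, the current weights satisfy
\begin{equation}\label{eq:cert}
  \|q_{T+1}\|^{2}\;\le\;\beta_T+2\sum_{i\le T}\lambda_i\ip{q_i}{v_i}.
\end{equation}
Moreover, for every $S\subseteq A_T$,
\begin{equation}\label{eq:det}
  \det\Bigl(I+\sum_{i\in S}\frac{v_iv_i^{\top}}{\kappa\rho_i}\Bigr)\;\ge\;\Bigl(1+\frac1\kappa\Bigr)^{|S|}.
\end{equation}
\end{lemma}

\begin{proof}
During round $t$, \eqref{eq:move} gives $\dot q=v_t-(H-I)H^{-1}v_t=H^{-1}v_t$. Put
$\xi_i=\ip{q-q_i}{v_i}$ and $\Gamma=\|q\|^{2}-2\sum_i\lambda_i\ip{q_i}{v_i}$. Then $\Gamma$ starts at
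$0$, varies continuously, and has derivative $\dot\Gamma=2\sum_i\xi_i\dot\lambda_i$. We bound the
total contribution $2\int\xi_i\,d\lambda_i$ of each index $i$.

In round $i$ itself, $\xi_i$ goes from $0$ to $\rho_i$ with derivative $\ip{v_i}{H^{-1}v_i}$. This
derivative is nondecreasing, because $H$ only loses terms within a round. So $\xi_i$ is convex in
$\lambda_i$, whence $\xi_i\le\lambda_i\rho_i$, and round $i$ contributes at most $\rho_i$. If $i$ is
not activated, this is its whole contribution, and it is at most $\|v_i\|^{2}/(100i^{2})$.

If $i$ is activated, then $\dot\xi_i=\ip{v_i}{H^{-1}v_t}=-\kappa\rho_i\dot\lambda_i$ for as long as it
stays active. Hence $\xi_i=\rho_i(1-\kappa(\lambda_i-1))$ during that time. Integrating, the total
contribution of $i$ is at most
\[
  \rho_i\bigl(1+2(\lambda_i-1)-\kappa(\lambda_i-1)^{2}\bigr)
  \;=\;\rho_i\bigl(\lambda_i^{2}-\eta^{-2}(\lambda_i-1)^{2}\bigr).
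\]
The right side vanishes at both endpoints of $J$, so deleted indices contribute at most $0$. The left
side never exceeds $(1+1/\kappa)\rho_i$. Summing over $i$ gives $\Gamma\le\beta_T$, which is
\eqref{eq:cert}.

For \eqref{eq:det}, let $i\in S$ and $M_i=I+\sum_{j\in S,\,j<i}v_jv_j^{\top}/(\kappa\rho_j)$. Every
index $j$ in this sum was active throughout round $i$. So $H\succeq M_i$ in that round, and
\[
  \rho_i=\int_0^1\ip{v_i}{H^{-1}v_i}\,d\lambda_i\;\le\;\ip{v_i}{M_i^{-1}v_i}.
\]
Adding the term of $i$ to $M_i$ therefore multiplies the determinant by
$1+\ip{v_i}{M_i^{-1}v_i}/(\kappa\rho_i)\ge1+1/\kappa$.
\end{proof}

\subsection{The width inequality}\label{sec:width}

We use the fact that \eqref{eq:det} holds for every subset. Let
$\rho_{(1)}\ge\rho_{(2)}\ge\cdots$ be the numbers $\rho_i$, $i\in A_T$, in sorted order. Abbreviate
$\sigma_k=\sigma_k(\{v_1,\dots,v_T\})$ and $W=W(\{v_1,\dots,v_T\})$, and for real $u,a>0$ put
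\[
  \varphi(u):=\sigma_{\lfloor u\rfloor}^{2},\qquad
  \psi(a):=\int_0^{a}\frac{2u}{a^{2}}\,\varphi(u)\,du=\int_0^1 2s\,\varphi(as)\,ds .
\]
The function $\varphi$ is nonincreasing and has integral $W^{2}$. By the last expression, its running
average $\psi$ is nonincreasing too, and
\begin{equation}\label{eq:hardy}
  \int_0^\infty\psi(a)\,da=\int_0^12s\cdot\frac{W^{2}}{s}\,ds=2W^{2}.
\end{equation}

\begin{lemma}[Sorted steps]\label{lem:sorted}
Let $\ell=\ln(1+1/\kappa)$. For $1\le n\le|A_T|$,
\[
  \rho_{(n)}\;\le\;\frac{2}{\kappa\ell}\;\psi\Bigl(\frac{3\ell n}{8}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $S\subseteq A_T$ index the $n$ largest $\rho_i$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of
$G=\sum_{i\in S}v_iv_i^{\top}$, padded with zeros, and put $\mu(u)=\mu_{\lceil u\rceil}$ for $u>0$.
Since $\rho_i\ge\rho_{(n)}$ on $S$, inequality \eqref{eq:det} gives
\begin{equation}\label{eq:logdet}
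  n\ell\;\le\;\ln\det\Bigl(I+\frac{G}{\kappa\rho_{(n)}}\Bigr)
  \;=\;\int_0^\infty\ln\Bigl(1+\frac{\mu(u)}{\kappa\rho_{(n)}}\Bigr)du .
\end{equation}

The widths bound the tails of this spectrum. If $P$ is the orthogonal projection onto a subspace $E$
of dimension at most $k$, then $\tr(PG)\le\mu_1+\dots+\mu_k$ by Ky Fan's maximum principle. Hence
$\sum_{j>k}\mu_j\le\tr((I-P)G)=\sum_{i\in S}\dist(v_i,E)^{2}$. Taking the infimum over $E$, with
$k=\lfloor u\rfloor$, we obtain
\begin{equation}\label{eq:tail}
  \int_u^\infty\mu\;\le\;\sum_{j>\lfloor u\rfloor}\mu_j\;\le\;n\,\varphi(u)\qquad(u>0).
\end{equation}

Next we bound the logarithm in \eqref{eq:logdet} by a tangent whose slope depends on $u$. For
$\theta>0$ and $y\ge0$, the inequality $\ln z\le z-1$ at $z=\theta(1+y)$ reads
\[
  \ln(1+y)\;\le\;(\theta-1-\ln\theta)+\theta y .
\]
Take $\theta(u)=\min\{1,u^{2}/a^{2}\}$ with $a=3\ell n/8$. The first term vanishes for $u\ge a$, and
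\[
  \int_0^{a}\bigl(\theta(u)-1-\ln\theta(u)\bigr)\,du=a\Bigl(\frac13-1+2\Bigr)=\frac{n\ell}{2}.
\]
For the second term, Fubini's theorem and \eqref{eq:tail} give
\[
  \int_0^\infty\theta(u)\mu(u)\,du=\int_0^{a}\frac{2u}{a^{2}}\Bigl(\int_u^\infty\mu\Bigr)du\;\le\;n\,\psi(a).
\]
So \eqref{eq:logdet} implies $n\ell\le n\ell/2+n\psi(a)/(\kappa\rho_{(n)})$, which rearranges to the
claim.
\end{proof}

\begin{lemma}[Width inequality]\label{lem:width}
For every input sequence and every $T$,
$\ \sqrt{\beta_T}\le\dfrac{4}{\eta}\,W(\{v_1,\dots,v_T\})$.
\end{lemma}

\begin{proof}
Since $\psi$ is nonincreasing, $\sum_{n\ge1}\psi(cn)\le c^{-1}\int_0^\infty\psi$ for every $c>0$.
Lemma~\ref{lem:sorted} and \eqref{eq:hardy} therefore give
\[
  \sum_{i\in A_T}\rho_i\;\le\;\frac{2}{\kappa\ell}\cdot\frac{8}{3\ell}\cdot2W^{2}
  \;=\;\frac{32\,W^{2}}{3\kappa\ell^{2}} .
\]
By convexity of $1/x$ we have $\ell=\int_\kappa^{\kappa+1}dx/x\ge1/(\kappa+\frac12)$. Using
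$\kappa+1=\eta^{-2}$, $\kappa\ge3$ and $\|v_i\|\le\sigma_0\le W$ in \eqref{eq:beta},
\[
  \beta_T\;\le\;\frac{32}{3}\Bigl(1+\frac1{2\kappa}\Bigr)^{2}\frac{W^{2}}{\eta^{2}}+\frac{\pi^{2}}{600}W^{2}
  \;\le\;\Bigl(\frac{32}{3}\cdot\frac{49}{36}+\frac1{60}\Bigr)\frac{W^{2}}{\eta^{2}}
  \;\le\;\frac{16\,W^{2}}{\eta^{2}}.\qedhere
\]
\end{proof}

\begin{remark}[Choice of the slopes]
The exponent $2$ in $\theta(u)$ could be any number larger than $1$. With exponent $1$, the function
$\psi$ would be the plain average of $\varphi$ over $[0,a]$. That average decays no faster than $1/a$,
and the sum over $n$ would pick up a logarithm.
\end{remark}

\subsection{The regret bound}\label{sec:bound}

We prove the bounds with no assumption on the signs of the losses, since this takes no extra work.
Write $r_\pm=\max\{0,\pm r\}$ and
\[
  h(r):=\min_{\lambda\in J}\lambda r=\frac{r_+}{1+\eta}-\frac{r_-}{1-\eta}.
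\]

For inverse optimization, the learner plays $\hat w_t=q_t$, or any nonzero vector when $q_t=0$, and
feeds $v_t=x_t-\hat x_t$ to RM$(\eta)$.

\begin{theorem}\label{thm:ioupper}
For arbitrary observed actions $x_t\in X_t$, every $T$ and every $\wstar\in\Ball$, this learner
satisfies
\[
  \sum_{t\le T}\ip{\wstar}{v_t}_+\;\le\;\frac{4(1+\eta)}{\eta}\,W(\{v_1,\dots,v_T\})
  +\frac{1+\eta}{1-\eta}\sum_{t\le T}\ip{\wstar}{v_t}_- .
\]
For $\eta=\frac12$ and an optimizing expert, this is the upper bound of Theorem~\ref{thm:io}.
\end{theorem}

\begin{proof}
The choice of $\hat x_t$ gives $\ip{q_t}{v_t}\le0$, so $\|q_{T+1}\|^{2}\le\beta_T$ by \eqref{eq:cert}.
Hence
\[
  \sum_{t\le T}h(\ip{\wstar}{v_t})\le\sum_{t\le T}\lambda_t\ip{\wstar}{v_t}
  =\ip{\wstar}{q_{T+1}}\le\sqrt{\beta_T}.
\]
Apply Lemma~\ref{lem:width} and multiply by $1+\eta$.
\end{proof}

In the cutting-plane game the length of the query matters as well. Suppose we query $p_t=(R/g)\,q_t$
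for a fixed $g>0$, and let $z=\|q_{T+1}\|/g$. Then \eqref{eq:cert} gives
\begin{equation}\label{eq:phase}
  \sum_{t\le T}h(r_t)\;\le\;\ip{\wstar}{q_{T+1}}-\frac Rg\sum_{t\le T}\lambda_t\ip{q_t}{v_t}
  \;\le\;Rg\Bigl(z-\frac{z^{2}}{2}+\frac{\beta_T}{2g^{2}}\Bigr)
  \;\le\;\frac R2\Bigl(g+\frac{\beta_T}{g}\Bigr).
\end{equation}
If the responses are known to lie in $V$, then $\eta=\frac12$ and $g=8W_T(V)$ already yield
$\Reg_T\le12R\,W_T(V)$. Otherwise we guess $g$ and double it, much as \cite{Cai26} do for the rank. The
test uses $\beta$, so no width is ever computed. A second test keeps the queries bounded.

\begin{quote}
\textbf{Algorithm RM-A$(\eta)$.} Start with $g=0$ and proceed in phases. Each phase runs a fresh copy
of RM$(\eta)$, with its own round counter, and queries $(R/g)\,q$, or $0$ if $g=0$. After processing a
response $v_t$, look at the current $\beta$ and $q$ of that copy.
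\begin{enumerate}
\itemsep0pt \parskip0pt
\item[(i)] If $\beta>g^{2}$, replace $g$ by $\max\{2g,\,14\|v_t\|\}$ and start a new phase.
\item[(ii)] Otherwise, if $\|q\|>\frac52g$, keep $g$ and start a new phase.
\end{enumerate}
\end{quote}

\begin{theorem}\label{thm:adaptive}
For arbitrary vectors $v_t$, every $T$ and every $\wstar\in R\Ball$, the queries of RM-A$(\eta)$
satisfy $\|p_t\|\le\frac52R$ and
\[
  \sum_{t\le T}(r_t)_+\;\le\;\frac{24}{\eta}\,R\,W(\{v_1,\dots,v_T\})
  +\frac{1+\eta}{1-\eta}\sum_{t\le T}(r_t)_- .
\]
For $\eta=\frac12$ and a legal oracle, this is the upper bound of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
A phase starts at $q=0$ and continues only while $\|q\|\le\frac52g$, which bounds the queries. Put
$\Lambda=\frac4\eta W(\{v_1,\dots,v_T\})$. Widths are monotone under inclusion, so
Lemma~\ref{lem:width} gives $\beta\le\Lambda^{2}$ in every phase up to time $T$. Also
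$\|v_t\|\le\Lambda/8$ for all $t\le T$. While $g=0$, the first nonzero response triggers (i), and the
rounds before it have $r_t=0$. We may assume that such a response occurs.

Let $0=g_0<g_1<\dots<g_m$ be the values taken by $g$ through the end of round $T$. Rule (i) fires only
when $g<\Lambda$, so $g_{m-1}<\Lambda$ and $g_m\le2\Lambda$. Since $g_j\ge2g_{j-1}$,
\[
  \sum_{j<m}g_j\le2\Lambda,\qquad\sum_{j\le m}g_j\le4\Lambda .
\]
We split $\sum_th(r_t)$ into four parts, applying \eqref{eq:phase} within phases.
\begin{itemize}
\itemsep1pt
\item A phase ended by (ii) finishes with $\beta\le g^{2}$ and $z>\frac52$. For such $z$ we have
      $z-z^{2}/2+\frac12<0$, so the phase contributes at most $0$.
\item For each $j<m$, exactly one phase with guess $g_j$ is ended by (i). Before its last round it had
      $\beta\le g_j^{2}$, so its earlier rounds contribute at most $Rg_j$. The total is at most
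      $2R\Lambda$.
\item The last round of that phase has $r_t\le\frac72R\|v_t\|\le Rg_{j+1}/4$. These rounds together
      contribute at most $R\Lambda/(1+\eta)$.
\item The unfinished phase, if any, has $\beta\le\min\{g_m^{2},\Lambda^{2}\}$ and $g_m\le2\Lambda$. It
      contributes at most $\frac R2(g_m+\beta/g_m)\le\frac54R\Lambda$.
\end{itemize}
Therefore $(1+\eta)\sum_th(r_t)\le\bigl(\frac{13}4(1+\eta)+1\bigr)R\Lambda\le6R\Lambda$, as claimed.
\end{proof}

\begin{remark}[Cost]\label{rem:cost}
Let $\Hil=\R^d$ and $\eta=\frac12$. We count operations on real numbers, as in \cite{Gupta26}. An
active index has $\|v_i\|^{2}/(\kappa\rho_i)\le34T^{2}$, so \eqref{eq:det} gives
$(4/3)^{|A|}\le(1+34T^{3})^{d}$, that is, $|A|=O(d\ln(2T))$. Keeping $H^{-1}$ by rank-one updates, each
insertion, deletion, restart or linear piece costs $O(d^{2}+d|A|)$. An index is deleted at most once,
so there are $O(T)$ such events, and the amortized cost is $O(d^{2}\ln(2T))$.

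The algorithms also run with inner products alone. By the Woodbury identity, the vector of velocities
\eqref{eq:move} equals $-(K+D)^{-1}b$. Here $K$ is the Gram matrix of the active inputs,
$D=\operatorname{diag}(\kappa\rho_i)$ and $b_i=\ip{v_i}{v_t}$. So with a kernel the overhead is
polynomial in $T$, whatever the dimension.
\end{remark}

\section{Further Properties}\label{sec:further}

Section~\ref{sec:lower} proves the converse halves of Theorems~\ref{thm:main} and~\ref{thm:io}.
Section~\ref{sec:corruption} records the guarantee under corrupted feedback.
Section~\ref{sec:examples} evaluates the optimal regret for two families of action sets.

\subsection{Lower bounds}\label{sec:lower}

The $\Omega(\sqrt d)$ bound of \cite{SakaueONS} hides one random sign on each coordinate axis. A general
set need not contain orthogonal vectors, so we hide the signs along the Gram--Schmidt directions of a
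greedy sequence. Throughout this subsection $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs.
A bound in expectation over them implies the same bound for some fixed choice of signs. We write
$\sigma_k=\sigma_k(V)$ and assume $\sigma_0>0$, since otherwise there is nothing to prove.

\begin{theorem}\label{thm:lower}
Let $V=-V$ be nonempty and compact. Against any randomized algorithm, some $\wstar\in R\Ball$ and some
oracle with responses in $V$ force $\E\Reg_T\ge R\,W_T(V)$.
\end{theorem}

\begin{proof}
Let $n\le T$ be largest with $\sigma_{n-1}>0$. For $k=1,\dots,n$ choose $u_k\in V$ farthest from
$\spn(u_1,\dots,u_{k-1})$. Its distance $z_k$ from that span is at least $\sigma_{k-1}$. Let
$e_1,\dots,e_n$ be the Gram--Schmidt orthonormalization of $u_1,\dots,u_n$, and put
\[
  \wstar=\frac{R}{W_T(V)}\sum_{k\le n}\epsilon_k\sigma_{k-1}e_k,\qquad\text{so that }\|\wstar\|=R .
\]
In round $k\le n$ the oracle returns whichever of $\pm u_k$ is legal, preferring $u_k$ in a tie. Then
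$r_k=|\ip{\wstar-p_k}{u_k}|$. As $u_k\perp e_j$ for $j>k$,
\[
  \ip{\wstar}{u_k}=m_k+\epsilon_k\frac{R\,\sigma_{k-1}z_k}{W_T(V)},
\]
where $m_k$ depends only on $\epsilon_1,\dots,\epsilon_{k-1}$. In particular, the first $k-1$ rounds
depend only on these signs and on the learner's randomness, so $\epsilon_k$ is independent of
$(m_k,p_k)$. Since $\frac12(|x+y|+|x-y|)\ge|y|$, we get $\E r_k\ge R\sigma_{k-1}^{2}/W_T(V)$. Sum over
$k$. In later rounds one of $\pm u_1$ is always legal, and the losses are nonnegative.
\end{proof}

\begin{remark}[Extra information]\label{rem:weak}
The proof is unaffected if $u_k$ is announced before round $k$ and $r_k$ is revealed after it. By
\eqref{eq:phase}, these two advantages together are worth at most a factor $12$, for every $V$ and
every $T$.
\end{remark}

Inverse optimization needs one more idea. There the learner only has to predict the sign of
$\ip{\wstar}{u_k}$, and a large $m_k$ would give that sign away. Convexity lets the adversary arrange
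$m_k=0$, at the price of one index in the widths and a factor $2$.

\begin{theorem}\label{thm:lowerio}
Let $\X$ be nonempty, compact and convex, and let $V=\X-\X$. Against any randomized learner, some
$\wstar\in\Ball$ and some menus of at most two points of $\X$ force $\E R_T\ge\frac14W_T(V)$.
\end{theorem}

\begin{proof}
Put $c_1=\sigma_0$ and $c_k=\sigma_k/2$ for $k\ge2$. Let $n\le T$ be largest with $c_n>0$, and let
$Z=(\sum_{k\le n}c_k^{2})^{1/2}$. Since $\sigma_1\le\sigma_0$, we have $Z\ge\frac12W_T(V)$.

Starting from $w_0=0$ and $E_0=\{0\}$, we construct vectors $u_k\in V$, depending only on
$\epsilon_1,\dots,\epsilon_{k-1}$, such that
\begin{equation}\label{eq:fresh}
  \ip{w_{k-1}}{u_k}=0\qquad\text{and}\qquad z_k:=\dist(u_k,E_{k-1})\ge c_k .
\end{equation}
Given $u_k$, we set $E_k=E_{k-1}+\spn(u_k)$, let $e_k$ be the new Gram--Schmidt direction, and put
$w_k=w_{k-1}+\epsilon_kc_ke_k/Z$.

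Take $u_1$ to be a longest vector of $V$. For $2\le k\le n$, let $a\in V$ maximize
$\ip{w_{k-1}}{\cdot}$. The maximum is positive, because $V$ is symmetric and $w_{k-1}$ is a nonzero
vector in its span. The subspace $F=E_{k-1}+\spn(a)$ has dimension at most $k$, so some $b\in V$ has
$\dist(b,F)\ge\sigma_k$. Put
\[
  \theta=\frac{\ip{w_{k-1}}{b}}{\ip{w_{k-1}}{a}}\in[-1,1],\qquad u_k=\frac{b-\theta a}{2}.
\]
Then $u_k\in V$, since $V$ is symmetric and convex. Also $\ip{w_{k-1}}{u_k}=0$ and
$\dist(u_k,E_{k-1})\ge\dist(u_k,F)\ge\sigma_k/2$. This proves \eqref{eq:fresh}.

Let $\wstar=w_n$, a unit vector. By \eqref{eq:fresh}, and because $u_k\perp e_j$ for $j>k$, we have
$\ip{\wstar}{u_k}=\epsilon_kc_kz_k/Z$. In round $k\le n$ offer two points of $\X$ whose difference is
$u_k$, and afterwards offer singletons. The sign $\epsilon_k$ decides which of the two points is
better, and it is independent of all that the learner has seen. So the learner errs with probability
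$\frac12$, and $\E R_T\ge\sum_{k\le n}c_k^{2}/(2Z)=Z/2\ge\frac14W_T(V)$.
\end{proof}

The set of actions is convex whenever lotteries over actions may be offered. Without convexity we lose
at most the square root of a logarithm.

\begin{proposition}\label{prop:nonconvex}
Let $\X$ be any nonempty compact set, $V=\X-\X$ and $d=\dim\Hil\le\infty$. Against any randomized
learner, some $\wstar\in\Ball$ and some menus in $\X$ force
\[
  \E R_T\;\ge\;\frac14\max_{1\le k\le T}\sqrt k\,\sigma_{k-1}\;\ge\;\frac{W_T(V)}{4\sqrt{1+\ln\min\{d,T\}}}.
\]
\end{proposition}

\begin{proof}
Fix $k\le T$ with $\sigma_{k-1}>0$, and choose $u_1,\dots,u_k\in V$ spanning a parallelepiped of
largest volume. This volume is positive. Each $u_i$ is a point of $V$ farthest from the span of the
others, so it is at distance at least $\sigma_{k-1}$ from that span. The dual basis
$u_1^{\ast},\dots,u_k^{\ast}$ of $\spn(u_1,\dots,u_k)$ therefore has $\|u_i^{\ast}\|\le1/\sigma_{k-1}$.
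Put $y=\sum_i\epsilon_iu_i^{\ast}$ and $\wstar=y/\|y\|$, and note that $\E\|y\|\le\sqrt k/\sigma_{k-1}$.

In round $i\le k$ offer a pair with difference $u_i$, and afterwards offer singletons. Since
$\ip{\wstar}{u_i}=\epsilon_i/\|y\|$, the number $N\le k$ of errors has mean $k/2$, and $R_T=N/\|y\|$. By
Cauchy--Schwarz,
\[
  \frac{k^{2}}{4}=(\E N)^{2}\le\E R_T\cdot\E\bigl[N\|y\|\bigr]\le\E R_T\cdot\frac{k^{3/2}}{\sigma_{k-1}} .
\]
This is the first inequality. The second follows from
$W_T(V)^{2}=\sum_{k\le\min\{d,T\}}\frac1k\cdot k\sigma_{k-1}^{2}$.
\end{proof}

The first bound matches Theorem~\ref{thm:io} up to a constant whenever $\sigma_k\asymp(k+1)^{-\gamma}$
for a fixed $\gamma\ne\frac12$. We leave open the exact order for general nonconvex sets.

\subsection{Corruption Robustness}\label{sec:corruption}

Following \cite{Cai26}, call an oracle \emph{$C$-corrupted} if $\sum_t(r_t)_-\le C$, and measure regret
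by $\sum_t(r_t)_+$. Cai et al.\ obtain $O(dR+C)$ when $C$ is known and ask whether that knowledge is
needed. It follows from Sakaue's work \cite{SakaueSL} that it is not, even with $\sqrt d$ in place of
$d$. Theorems~\ref{thm:adaptive} and~\ref{thm:ioupper} at $\eta=\frac12$ show that the corruption and
the geometry can be unknown together.

\begin{corollary}\label{cor:corrupt}
Against a $C$-corrupted oracle, RM-A$(\frac12)$ has
\[
  \sum_{t\le T}(r_t)_+\le48R\,W(\{v_1,\dots,v_T\})+3C .
\]
If the menus lie in $\X$ and the expert's choices have total suboptimality at most $C$, the learner of
Theorem~\ref{thm:io} has $R_T\le12\,W_T(\X-\X)+2C$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:adaptive}. For the second, subtract $\sum_t\ip{\wstar}{v_t}_-$ from
both sides of Theorem~\ref{thm:ioupper}, and note that $\ip{\wstar}{v_t}_-$ is at most the
suboptimality of $x_t$.
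\end{proof}

\subsection{Boxes and Smooth Utilities}\label{sec:examples}

We first justify the example of the introduction, in which each attribute has its own range.

\begin{proposition}\label{prop:box}
Let $a_1\ge a_2\ge\dots\ge0$ be square-summable, $\X=\prod_j[0,a_j]\subseteq\ell_2$ and $V=\X-\X$. Then
\[
  W_T(V)^{2}=\sum_j\min\{j,T\}\,a_j^{2},
\]
while every ellipsoid $M^{1/2}\Ball\supseteq V$ has $\sqrt{\tr M}\ge\sum_ja_j$.
\end{proposition}

\begin{proof}
Here $V=\prod_j[-a_j,a_j]$. The span of the first $k$ coordinate vectors $e_j$ shows that
$\sigma_k^{2}\le\sum_{j>k}a_j^{2}$. Conversely, let $P$ project onto a subspace of dimension at most $k$.
A random vertex of $V$ has mean squared distance $\sum_ja_j^{2}(1-\|Pe_j\|^{2})$ from it. This is at
least $\sum_{j>k}a_j^{2}$, because the numbers $\|Pe_j\|^{2}$ lie in $[0,1]$ and sum to at most $k$. So
$\sigma_k^{2}=\sum_{j>k}a_j^{2}$, and summing over $k<T$ gives the formula.

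For the second claim let $y=\sum_{j\le n}\epsilon_je_j$ with random signs. Then
$\sum_{j\le n}a_j=\max_{v\in V}\ip{y}{v}\le\ip{y}{My}^{1/2}$. Square, average over the signs, and let
$n\to\infty$.
\end{proof}

For $a_j=1/(j\ln(j+1))$ the sum $\sum_jja_j^{2}$ converges and $\sum_ja_j$ diverges. On this box our
learner has bounded regret over an infinite run, although no ellipsoid of finite trace contains $V$.

The second family has nonlinear utilities. Let the expert's utility be a function in the unit ball of
the Sobolev space $\Hil=H^{s}([0,1]^{m})$, where $s>m/2$. Evaluation at a point $x$ is the inner product
with a vector $\phi(x)\in\Hil$. Lotteries over points form the compact convex set $\X$, the closed
convex hull of the $\phi(x)$.

\begin{corollary}\label{cor:sobolev}
For $T\ge2$, and up to constants depending on $s$ and $m$, the minimax regret on this set is
\[
  1\quad\text{if }s>m,\qquad\sqrt{\ln T}\quad\text{if }s=m,\qquad T^{1-s/m}\quad\text{if }m/2<s<m .
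\]
\end{corollary}

\begin{proof}
For a finite-dimensional subspace $E$ we have
$\sup_x\dist(\phi(x),E)=\sup\{\|f\|_\infty:f\in\Ball,\ f\perp E\}$. So $\sigma_k(\X)$ is the $(k+1)$-st
Gelfand number of the embedding $H^{s}\to C([0,1]^{m})$. As the domain is a Hilbert space, this equals
the $(k+1)$-st approximation number, which is of order $(k+1)^{1/2-s/m}$ \cite[Section~3.3]{ET96}. Also
$\sigma_{k+1}(\X)\le\sigma_k(\X-\X)\le2\sigma_k(\X)$, the first inequality by adding one point of $\X$ to
the subspace. Hence $W_T(\X-\X)^{2}\asymp\sum_{k=1}^{T}k^{1-2s/m}$, and Theorem~\ref{thm:io} applies.
\end{proof}

For $s=m=1$ this is the rate that Long \cite{Long00} found for predicting a function of one variable
when its exact values are revealed.

\section{Application to Convex Optimization}\label{sec:convex}

Let $f:\Hil\to\R$ be continuous and convex, with a minimizer $\xstar\in R\Ball$. Run RM-A$(\frac12)$ and
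answer the query $p_t$ by $v_t=-\nabla_t$, where $\nabla_t$ is any subgradient at $p_t$. Then
$r_t=\ip{\nabla_t}{p_t-\xstar}\ge f(p_t)-f(\xstar)\ge0$, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:convex}
  \sum_{t\le T}\bigl(f(p_t)-f(\xstar)\bigr)\;\le\;48\,R\,W(\{\nabla_1,\dots,\nabla_T\}).
\end{equation}
The average of the queries is suboptimal by at most $1/T$ times this amount. For an $L$-Lipschitz
function on $\R^d$, the corresponding bound in \cite{Cai26} is $11\,dLR$. By \eqref{eq:basic}, the right
side of \eqref{eq:convex} is at most $48\sqrt d\,LR$. It is also at most
$48R(\sum_t\|\nabla_t\|^{2})^{1/2}$, which is the order achieved by subgradient descent with adaptive
steps. It can be much smaller than both. Suppose $f$ is $a_j$-Lipschitz along the $j$-th vector of some
orthonormal basis, with $a_1\ge a_2\ge\cdots$. Then Proposition~\ref{prop:box} bounds the suboptimality
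summed over an infinite run by $48R(\sum_jja_j^{2})^{1/2}$. The method is told neither the basis nor the
$a_j$.

The function may also change from round to round. Let $f_t\ge0$ be continuous and convex, let $\nabla_t$
be a subgradient of $f_t$ at $p_t$, and take any $u\in R\Ball$ as the hidden point. Put
$c=\frac{1+\eta}{1-\eta}$. From $r_t\ge f_t(p_t)-f_t(u)$ we get
$(r_t)_+-c(r_t)_-=\min\{r_t,cr_t\}\ge f_t(p_t)-cf_t(u)$. So by Theorem~\ref{thm:adaptive}, RM-A$(\eta)$
satisfies
\[
  \sum_{t\le T}f_t(p_t)\;\le\;\frac{1+\eta}{1-\eta}\sum_{t\le T}f_t(u)
  +\frac{24}{\eta}\,R\,W(\{\nabla_1,\dots,\nabla_T\}).
\]
This is a small-loss bound of the kind in \cite[Theorem~2]{SakaueSL}, with the total width in place of
$\sqrt d$ and with queries in $\frac52R\Ball$.

Finally, take $f_t(p)=|\ip{p-\wstar}{u_t}|$ for contexts $u_t$ in a compact set $U$. This is contextual
search with the symmetric loss, and a subgradient is determined by the single bit of feedback. For the
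ball, loss $O(\sqrt d\,R)$ is known \cite{Cosson26,SakaueSL}. Theorem~\ref{thm:main} and
Remark~\ref{rem:weak} show that for every $U$ and every $T$ the optimal total loss is
$\Theta(R\,W_T(U))$.

\end{document}
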